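# Arbitrarily Slight Discounting Can Destroy Every Efficient Pure Equilibrium of the Self-Confidence Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider agents who pool uncorrelated noisy measurements by French–DeGroot averaging, each choosing her own self-confidence. Como, Fagnani and Proskurnikov proved that, if the agents minimize the variance of their limit opinions and the initial variances are distinct, then every pure Nash equilibrium yields the optimal estimate. We show that this does not extend, even approximately, to agents who minimize a discounted average of their variances. On one fixed directed network, for suitable initial variances and all discount factors close enough to one, every profile satisfying the first-order equilibrium conditions costs all agents but two an arbitrarily large multiple of the optimum. Such profiles always exist and include all pure Nash equilibria. On reversible networks, in contrast, sufficiently patient agents always have a nearly optimal strict equilibrium.

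**Keywords:** Opinion dynamics, games on graphs, discounting, price of stability.

## 1. Introduction

A group that repeatedly averages its members' opinions reaches a consensus whose accuracy depends on how influence is distributed (DeGroot, 1974; Golub and Jackson, 2010). Self-interest can distribute it correctly. Como, Fagnani and Proskurnikov (2022) let every agent choose the weight of her own opinion so as to minimize her asymptotic variance. They proved that, on every strongly connected aperiodic network, the strict Nash equilibria are exactly the optimal profiles. Their later paper (2025) shows that asynchronous best responses converge to this set. Banerjee and Compte (2024) obtain efficiency in a related game without transmission noise, with self-confidence bounded away from one.

The asymptotic variance idealizes the loss of an agent who must act at a distant random date. Banerjee and Compte mention the corresponding limit of discounted losses as an alternative definition of their cost. It is therefore natural to ask whether very patient agents have at least one nearly optimal equilibrium.

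Our main contribution, Theorem 1, is a negative answer for pure strategies in the model of Como, Fagnani and Proskurnikov. We construct a network containing one very accurate agent. For all discount factors near one, and at every solution of the first-order conditions, all agents but two have cost above a constant that does not depend on her accuracy. Thus no bound on the price of stability holds, even for a fixed network. Theorem 2 shows that this cannot happen on reversible networks.

Known inefficiencies in related learning models come from transmission noise (Banerjee and Compte, 2024) or from a changing state (Frongillo, Schoenebeck and Tamuz, 2011; Dasaratha, Golub and Hak, 2023). Here the state is fixed and communication is exact. A contrast between undirected and directed networks was found by Bindel, Kleinberg and Oren (2015) in a different game, whose strategies are the opinions themselves. Centralized tuning of the agents' time scales was studied by Foight, Hudoba de Badyn and Mesbahi (2019). Our construction borrows the classical picture of two weakly coupled resonators (see Haus and Huang, 1991), but all estimates are proved here.

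Section 2 presents the model. Section 3 states the results and describes the network. Section 4 contains the proofs, and Section 5 lists open questions.

## 2. Problem setup

### 2.1 Notation

We write $[z]$ for the diagonal matrix with diagonal $z$, $\mathbf 1$ for the vector of ones, and $\mathbf e_i$ for a coordinate vector. A prime denotes transposition and $\mathrm i$ is the imaginary unit. The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$.

### 2.2 Opinion dynamics and the asymptotic game

Let $P$ be an irreducible, aperiodic, row-stochastic *influence matrix* with zero diagonal on a finite set $\mathcal V$. Let $p=P'p>0$ be its *centrality vector*, with any normalization. We call $P$ *reversible* if $p_iP_{ij}=p_jP_{ji}$ for all $i,j$.

Given a self-confidence profile $z\in\mathcal Z=[0,1]^{\mathcal V}$, opinions evolve as
$$x(t+1)=Qx(t),\qquad Q=(I-[z])P+[z].\tag{1}$$
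The initial opinions are uncorrelated, with common mean $\theta$ and variances $\sigma_i^2>0$. Agent $i$ is *stubborn* if $z_i=1$. We put $y_i=1/(1-z_i)\in[1,\infty]$ and $\partial_i=\partial/\partial y_i$.

If nobody is stubborn, then $Q^t\to\mathbf 1\mu'$, where $\mu_i=p_iy_i/\gamma$ and $\gamma=\sum_jp_jy_j$. All agents have the asymptotic cost $\upsilon=\sum_j\mu_j^2\sigma_j^2$. With $w_i=p_i\sigma_i^2y_i$ and $\bar w=\sum_j\mu_jw_j$, we have
$$\partial_i\upsilon=\frac{2p_i}{\gamma^2}(w_i-\bar w),\qquad \sum_iy_i\partial_i\upsilon=0.\tag{2}$$
The minimum $\upsilon^*=(\sum_j\sigma_j^{-2})^{-1}$ is attained exactly on the segment $\mathcal Z^*$ where all the $w_i$ agree. Como, Fagnani and Proskurnikov (2022, Theorem 1 and Corollary 1) show that $\mathcal Z^*$ is the set of strict Nash equilibria of the asymptotic game. When the variances are distinct, it is the set of all pure equilibria.

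### 2.3 The discounted game

For $0<\beta<1$, let agent $i$ minimize
$$V_i^\beta(z)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E(x_i(t)-\theta)^2=(1-\beta)\sum_{t\ge0}\beta^t\sum_j(Q^t)_{ij}^2\sigma_j^2.\tag{3}$$
These costs are smooth on $\mathcal Z$.

**Definition 1.** A profile $z$ is *stationary* if $(\hat z_i-z_i)\,\partial V_i^\beta/\partial z_i\ge0$ at $z$, for all $i$ and all $\hat z_i\in[0,1]$.

**Remark 1.** Every pure Nash equilibrium is stationary. Stationary profiles exist, by Brouwer's theorem applied to the projection of $z-(\partial V_i^\beta/\partial z_i)_i$ onto $\mathcal Z$. The same holds with any smaller box in place of $\mathcal Z$.

**Remark 2.** Let $\mathcal Z_1$ be the set of profiles with at most one stubborn agent. On $\mathcal Z_1$, the eigenvalue $1$ of $Q$ is simple and all others lie in the open unit disc. Hence $\mu$ and $\upsilon$ extend smoothly to $\mathcal Z_1$, and $Q^t-\mathbf 1\mu'$ decays geometrically together with its derivatives. It follows that
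$$V_i^\beta=\upsilon+(1-\beta)U_i^\beta,\qquad U_i^\beta=\sum_t\beta^t\big(\mathbb E(x_i(t)-\theta)^2-\upsilon\big),\tag{4}$$
with $U_i^\beta\to U_i^1$ in $C^2$ on compact subsets of $\mathcal Z_1$.

If $k$ is the stubborn agent, then $\partial\upsilon/\partial z_k=2\sigma_k^2\sum_{j\ne k}p_jy_j/p_k>0$. Together with (2), this shows that every limit in $\mathcal Z_1$ of stationary profiles, as $\beta\to1$, belongs to $\mathcal Z^*$.

## 3. Main results

Our first result is the lower bound.

**Theorem 1.** *There exist an irreducible aperiodic influence matrix $P$ with zero diagonal, two agents $0$ and $a$, and a constant $c_0\in(0,1)$ with the following property. If*
$$0<\sigma_0^2\le c_0,\qquad|\sigma_i^2-1|\le c_0\quad\forall i\ne0,$$
*then there is $\beta_0<1$ such that, for every $\beta\in(\beta_0,1)$, every stationary profile $z$ satisfies*
$$V_i^\beta(z)\ge c_0\qquad\forall i\ne0,a.$$

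An agent can secure the cost $\sigma_i^2$ by being stubborn. For Nash equilibria, the bound is therefore the largest possible up to the value of $c_0$.

**Corollary 1.** *On this network, for every $C\ge1$ there are pairwise distinct variances and a profile $z^*$ such that, for all $\beta$ close enough to $1$, every stationary profile $z$ satisfies*
$$V_i^\beta(z)\ge C\max_jV_j^\beta(z^*)\qquad\forall i\ne0,a.$$

*Proof.* Choose distinct variances as in Theorem 1 with $\sigma_0^2=c_0/C$, and take $z^*\in\mathcal Z^*$. Then $V_j^\beta(z^*)\to\upsilon^*<\sigma_0^2$. ∎

Our second result shows that such a network cannot be reversible.

**Theorem 2.** *Let $P$ be irreducible, aperiodic and reversible, and fix any positive variances. For all $\beta$ close enough to $1$, the discounted game has a strict Nash equilibrium $z^\beta$ with $V_i^\beta(z^\beta)=\upsilon^*+O(1-\beta)$ for all $i$.*

### 3.1 The network

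Let $L$ be a large multiple of $4$. Put $\ell=\log L$, $\eta=1+2\pi/L$ and $h=L^{-200}$. Define positive numbers $\epsilon_A,\epsilon_B,c_A,c_B$ by
$$\epsilon_A=\frac1{L\ell^3},\qquad\epsilon_B=\frac1{L\ell^2},\qquad\frac{\epsilon_AL^4c_A^2}{16\pi^7}=3,\qquad\frac{\epsilon_BL^4c_Ac_B}{16\pi^7}=20.\tag{5}$$
Thus $c_A,c_B=L^{-3/2+o(1)}$ and $c_B/c_A=20/(3\ell)$.

The agents are an *expert* $0$, an *assistant* $a$, and two *rings* $A=\{A_1,\dots,A_L\}$ and $B=\{B_1,\dots,B_L\}$. Put $b_A=1$ and $b_B=3L/4+1$. The nonzero entries of $P$ are as follows.

| Agent | Weights she assigns |
|---|---|
| $A_k$ or $B_k$, $k<L$ | $1$ to the next agent of her ring |
| $A_L$ | $1-\epsilon_A$ to $A_1$, $\ c_A$ to $B_{b_B}$, $\ \epsilon_A-c_A$ to $0$ |
| $B_L$ | $1-\epsilon_B$ to $B_1$, $\ c_B$ to $A_{b_A}$, $\ \epsilon_B-c_B$ to $0$ |
| $0$ | $h(\epsilon_A-\eta c_B)$ to $A_1$, $\ h(\eta\epsilon_B-c_A)$ to $B_1$, the rest to $a$ |
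| $a$ | $1$ to $0$ |

This matrix is irreducible. It is aperiodic because it has cycles of lengths $2$ and $L+1$. Substitution shows that a centrality vector is
$$p_{A_k}=1,\qquad p_{B_k}=\begin{cases}\eta-c_A,&k<b_B,\\ \eta,&k\ge b_B,\end{cases}\qquad p_0=\frac1h,\qquad p_a=\frac{P_{0a}}h.$$

Informally, errors circulate around each ring with a period equal to the sum of its $y_i$. Ring $A$ suffers from resonance with $B$, and escapes by slowing down. The quarter-turn offset in the coupling makes $B$ prefer a period just below that of $A$, so $B$ follows. The number $\eta$ places the optimal profiles inside this chase, which drives self-confidence upward. The assistant ensures that the rings already have large $y_i$ on all of $\mathcal Z^*$.

## 4. Proofs

We first reduce the problem to an undiscounted game in which the expert is stubborn and knows $\theta$. We then analyze that game on the rings, and finally prove the theorems.

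Since $Q=I-[y]^{-1}(I-P)$, we have
$$y_i\partial_iQ^t=\sum_{m=0}^{t-1}Q^{t-1-m}\,\mathbf e_i\mathbf e_i'\,Q^m(I-Q).\tag{6}$$

### 4.1 Elimination of the expert

Let $\bar P,\bar Q,\bar\mu$ be obtained from $P,Q,\mu$ by deleting the index $0$. Assume that $T=\max_{i\ne0}y_i$ is finite, and define
$$W_i=\sum_{t\ge0}\sum_{j\ne0}(\bar Q^t)_{ij}^2,\qquad f_i=\partial_iW_i\qquad(i\ne0).$$
For a ring agent, $f_i$ depends only on the ring coordinates of $y$. For the assistant, $W_a=y_a^2/(2y_a-1)$. Hence $0\le f_a<1/2$, and $f_a\to1/2$ as $y_a\to\infty$.

**Lemma 1.** *Fix a large $L$.*

*(i) We have $|f_i|\le L^7$ for all $i\neq0$.*

*(ii) Suppose that along a sequence of games and profiles $\sigma_0^2\to0$, $\sigma_i^2\to1$ for $i\ne0$, $(1-\beta)T\to0$ and $T/y_0\to0$. Then $\partial_iU_i^\beta=f_i+o(1)$ for $i\ne0$. If $y_0<\infty$, then also $y_0\partial_0U_0^\beta=o(T)$.*

*Proof.* We multiply sequences of matrices by convolution, and use the submultiplicative norm $\|\mathsf X\|=\max_i\sum_{t,j}|(X_t)_{ij}|$. Let $\mathsf Q=(\bar Q^t)_{t\ge0}$.

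(i) After any visit to a ring agent, the chain $\bar P$ is killed before returning with probability at least $\epsilon_A/2$. So $N=(I-\bar P)^{-1}$ has entries at most $2/\epsilon_A\le L^2$ and row sums at most $L^3$. As $\sum_t\bar Q^t=N[y]$, we get $\|\mathsf Q[y]^{-1}\|\le L^3$ and $\|\mathsf Q\|\le L^3T$. Formula (6) also holds for $\bar Q$, and gives $\|\partial_i\mathsf Q\|\le2L^6$. Thus $|f_i|\le4L^6$.

(ii) Here constants may depend on $L$. Put $\zeta=T/y_0$, $\nu=(P_{0j})_{j\ne0}$ and $K=\bar Q-y_0^{-1}\mathbf 1\nu'$. Row $i$ of $Q^t$, with entry $0$ deleted, equals $\bar\mu'+r_t'$, where
$$r_t'=(\mathbf e_i-\bar\mu)'K^t$$
and $\mathbf e_0$ is read as the zero vector. Therefore
$$U_i^\beta=\sum_t\beta^t\Big[\sum_{j\ne0}\sigma_j^2(r_{tj}^2+2\mu_jr_{tj})+\sigma_0^2\big((\mathbf 1'r_t)^2-2\mu_0\mathbf 1'r_t\big)\Big].$$

Let $\mathsf K=(K^t)_{t\geq 0}$, and let $\mathsf E$ have the single nonzero term $y_0^{-1}\mathbf 1\nu'$ at $t=1$. Then $\mathsf K=\mathsf Q-\mathsf{QEK}$ and $\|\mathsf{QE}\|=O(\zeta)$. Hence $\|\mathsf K\|=O(T)$, and $K^t=\bar Q^t+O(\zeta)$ uniformly in $t$. In norm, for $i\ne0$,
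$$\partial_i\mathsf K=(I+\mathsf{QE})^{-1}(\partial_i\mathsf Q)(I-\mathsf{EK})=\partial_i\mathsf Q+O(\zeta),\qquad y_0\partial_0\mathsf K=\mathsf{KEK}=O(\zeta T).$$
Moreover, $\bar\mu$ and $y_0\partial_0\bar\mu$ are $O(\zeta)$, and $\partial_i\bar\mu=O(\zeta/T)$.

For $i\ne0$, these bounds give
$$\partial_iU_i^\beta=2\sum_{t,j}\beta^t(\bar Q^t)_{ij}\,\partial_i(\bar Q^t)_{ij}+o(1).$$
The row sums of $\bar Q^t$ are nonincreasing in $t$, so $(1-\beta^t)(\bar Q^t)_{ij}\le(1-\beta)\|\mathsf Q\|\to0$. We may thus drop the factor $\beta^t$.

For $i=0$, both $\sum_t|r_t|$ and $\sum_t|y_0\partial_0r_t|$ are $O(\zeta T)$, which gives the last claim. ∎

### 4.2 Marginal costs on the rings

In this subsection constants are absolute, and $o(1)$ refers to $L\to\infty$, uniformly in $y$. For $y\in[1,\infty)^{A\cup B}$ and $R\in\{A,B\}$, put
$$d_R=\sum_{i\in R}y_i,\qquad D=\max(d_A,d_B),\qquad S=\sum_{i\in A\cup B}y_if_i.$$
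We assume throughout that $D\ge L^{100}$. Stationarity will imply the following condition on pairs of ring agents:
$$y_i>1\ \text{ and }\ p_iy_i\ge(1+L^{-2})p_jy_j\quad\Longrightarrow\quad f_i/p_i\le f_j/p_j+1.\tag{7}$$

**Proposition 1.** *For all large $L$, if $D\ge L^{100}$ and (7) holds, then $|S|>2D$. If also $|d_A/d_B-\eta|\le L^{-5/4}$, then $S<-2D$.*

The proof needs some preparation and three lemmas.

**Transfer functions.** For $|\omega|\le\pi$, let $s=e^{\mathrm i\omega}-1$ and $u_k=1/(1+sy_k)$. Direct computation gives
$$\begin{gathered}|u_k|^{-2}=1+|s|^2y_k(y_k-1),\qquad|su_k|\le2/y_k,\\ \operatorname{Re}(su_k)=(y_k-\tfrac12)|su_k|^2,\qquad\int y_k|u_k|^2\,d\omega\le2\pi.\end{gathered}\tag{8}$$
On $A\cup B$, let
$$G=(s[y]+I-\bar P)^{-1}=\sum_{m\ge0}([u]\bar P)^m[u],\qquad F_i=\sum_jy_j^2|G_{ij}|^2.$$
Since $\sum_t\bar Q^te^{-\mathrm i\omega(t+1)}=G[y]$, Parseval's identity gives $W_i=\frac1{2\pi}\int F_i$. As $\partial_iG_{ij}=-sG_{ii}G_{ij}$,
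$$f_i=\frac1\pi\int_{-\pi}^{\pi}\big[y_i|G_{ii}|^2-\operatorname{Re}(sG_{ii})F_i\big]\,d\omega.\tag{9}$$

Fix a ring and number its agents $1,\dots,L$. We drop its subscript from $\epsilon,c,b,d$, and mark quantities of the other ring with a tilde. Let $u_{ij}$ be the product of the $u_k$ along the forward arc from $i$ to $j$, ends included, so that $u_{ii}=u_i$. Let $n_{ij}=u_{ij}$ if $i\le j$, and $n_{ij}=(1-\epsilon)u_{ij}$ otherwise. Put
$$q=\sum_ky_k^2,\qquad Y=\max_ky_k,\qquad\Delta=1-(1-\epsilon)u_{1L},$$
$$\psi=u_{bL}\tilde u_{\tilde bL},\qquad\Lambda=\frac{c_Ac_B\psi}{\Delta\tilde\Delta},\qquad H=\frac{\sum_j\tilde y_j^2|\tilde n_{\tilde bj}|^2}{|\tilde\Delta|^2}.$$
Note that $d^2/L\le q\le d^2$, $|\Delta|\ge\epsilon$ and $|\Lambda|\le L^{-1+o(1)}$.

Splitting walks at their first exit from the ring gives $\Delta G_{ij}=n_{ij}+cu_{iL}G_{\tilde bj}$, with $n_{ij}=0$ for $j$ outside the ring. Solving these equations for both rings yields
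$$\Delta(1-\Lambda)G_{ij}=n_{ij}+\frac{c_Ac_B\tilde u_{\tilde bL}}{\tilde\Delta}\cdot\frac{u_{iL}n_{bj}-u_{bL}n_{ij}}{\Delta}\qquad(j\text{ in the ring}),\tag{10}$$
$$\Delta(1-\Lambda)G_{ij}=cu_{iL}\tilde n_{\tilde bj}/\tilde\Delta\qquad(j\text{ in the other ring}).\tag{11}$$
In (10), the first fraction is $O(L^{-3/2})$. The second equals $u_{iL}u_{bj}$ if $b\le j<i$, equals $-u_{bL}u_{ij}$ if $i\le j<b$, and vanishes otherwise.

Using $y_j^2\le2y_j(y_j-1)+1$ and telescoping with (8), we also obtain
$$\sum_jy_j^2|u_{ij}|^2\le2|s|^{-2}+L|u_i|^2.\tag{12}$$

**Basic estimates.** Call a ring *active* if $d\ge L^{-10}D$. For an active ring, $q-d=(1-o(1))q$. Let $\Omega=\{|\omega|\le1/(2\sqrt q)\}$, and write $u_{1L}=|u_{1L}|e^{-\mathrm i\varphi}$ with $\varphi(0)=0$. A dot denotes differentiation in $\omega$. We have
$$\dot u_k/u_k=-\mathrm iy_k\big(1-(y_k-1)su_k\big),\qquad\text{so}\qquad(1-\omega^2Y^2)\,d\le\dot\varphi\le d.\tag{13}$$
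By (8), $|u_{1L}|^{-2}\ge1+(q-d)|s|^2$, and $|u_{ij}|=1+O(q\omega^2)$ on $\Omega$. Hence
$$|\Delta|\gtrsim\epsilon+q\omega^2+\operatorname{dist}(\varphi,2\pi\mathbb Z)\ \text{ on }\Omega,\qquad|\Delta|\gtrsim1\ \text{ off }\Omega.\tag{14}$$

Split $\Omega$ into the $O(\sqrt L)$ cells $I_j=\{\omega\in\Omega:|\varphi-2\pi j|\le\pi\}$. On $I_0$,
$$\Delta=\epsilon+\mathrm i\omega d+O(\epsilon|\omega|d+\omega^2d^2).$$
For $j\ne0$, $|\omega|$ is of order $|j|/d$ on $I_j$, and $\int_{I_j}|\Delta|^{-2}\lesssim d/(qj^2)$. Since $\epsilon L\to0$, it follows that
$$\begin{gathered}\int_\Omega\frac{d\omega}{|\Delta|^2}=\frac{\pi+o(1)}{\epsilon d},\qquad\sup_\Omega\frac{|\omega|}{|\Delta|}\lesssim\frac Ld,\\ \int_{I_0}\frac{q|\omega|}{|\Delta|^2}\,d\omega\lesssim\frac{\ell q}{d^2},\qquad\int_\Omega\frac{q|\omega|}{|\Delta|^2}\,d\omega\lesssim\ell.\end{gathered}\tag{15}$$

We also have
$$\int_\Omega|\omega|H\,d\omega\lesssim\ell,\qquad H\lesssim\frac1{\omega^2|\tilde\Delta|}\ \text{ on }\Omega.\tag{16}$$
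Indeed, if the other ring is inactive, then $H\le\tilde q/\tilde\epsilon^2\le L^{-16}q$. If it is active, apply (14) and (15) to $H\le\tilde q/|\tilde\Delta|^2$ on $\tilde\Omega$. On $\Omega\setminus\tilde\Omega$, (12) gives $H\lesssim\omega^{-2}$, and the lengths of the two bands differ by a factor of at most $L^{11}$.

For an active ring, define
$$M=\frac{q+c^2H}{|\Delta(1-\Lambda)|^2},\qquad\alpha=\frac1\pi\int_\Omega\frac{d\omega}{|\Delta(1-\Lambda)|^2},\qquad\Gamma=-\frac1\pi\int_\Omega M\operatorname{Re}\frac s{\Delta(1-\Lambda)}\,d\omega.$$
By (15) and (16), $\alpha=(1+o(1))/(\epsilon d)$, $\int_\Omega|\omega|M\lesssim\ell$ and $|\Gamma|\lesssim\ell/\epsilon$.

**Lemma 2.** *In an active ring, $f_i\le\alpha y_i+\Gamma+O(\ell LY/d)$, with equality if $y_i\ge L$.*

*Proof.* On $\Omega$, formulas (10) and (11) give
$$\Delta(1-\Lambda)G_{ii}=1+O(\epsilon+|\omega|y_i),\qquad F_i=M\big(1+O(\epsilon+q\omega^2)\big).$$
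By (14) and (15), the part of (9) over $\Omega$ differs from $\alpha y_i+\Gamma$ by at most a constant times
$$y_i\int_\Omega\frac{\epsilon+|\omega|y_i}{|\Delta|^2}+\Big(1+\frac{LY}d\Big)\int_\Omega|\omega|M\lesssim\frac{\ell LY}d.$$

All remaining integrals are taken off $\Omega$. There (10)–(12) give
$$G_{ii}=u_i\big(1+O(|u_{1L}|+L^{-3/2})\big),\qquad F_i\lesssim|s|^{-2}+L|u_i|^2.$$
By (8), $\int y_i|G_{ii}|^2\lesssim1$. Also $-\int\operatorname{Re}(su_i)F_i$ is nonpositive and is $O(1+L/y_i^2)$. It remains to show that $J=|\operatorname{Re}(s(G_{ii}-u_i))|F_i$ has integral $O(1)$.

Let $E$ be the set of frequencies with $L^{-20}\le|\omega|y_k\le L^{20}$ for some $k\in A\cup B$. Then $\int_E|\omega|^{-1}\lesssim L\ell$. Since
$$J\lesssim(q^{-1/2}+L^{-3/2}|s|)(|s|^{-2}+L),$$
we get $\int_EJ\lesssim1$.

Outside $E$, (8) gives $\int y_k|u_k|^2\lesssim L^{-20}$ for every $k$. The series for $G$ gives $|G_{ik}|,|G_{ki}|\le L^2|u_k|$ and $|G_{ii}-u_i|\le L^2|u_i|^2$. The resolvent identity gives $\operatorname{Im}G_{ii}=-\sin\omega\sum_kG_{ik}y_k\overline{G_{ki}}$. As $\operatorname{Re}s=-|s|^2/2$ and $|s|^2F_i\lesssim L$, we obtain $J\lesssim L^5\sum_ky_k|u_k|^2$. Its integral outside $E$ is $o(1)$. ∎

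**Lemma 3.** *Assume (7). In an active ring $R$, every agent satisfies*
$$y_i=(1+o(1))\,d/L,\qquad f_i=f_R+O(\ell),\qquad\text{where }f_R=\alpha d/L+\Gamma.$$

*Proof.* Let $y_i=Y$, and let $y_j$ be minimal in the ring. Note that $p_i/p_j=1+O(c_A)$ and $c_A(\alpha Y+|\Gamma|)=o(1)$.

If the premise of (7) fails, then $Y-y_j\lesssim c_AY$, so $\alpha(Y-y_j)=o(1)$. Otherwise we combine (7) with Lemma 2. In both cases $\alpha(Y-y_j)\lesssim\ell LY/d$, so
$$Y-y_j\lesssim\epsilon L\ell Y\le Y/\ell.$$
Thus $LY/d\to1$ and $\alpha(Y-y_j)\lesssim\ell$. Every agent now falls under the equality case of Lemma 2. ∎

The next lemma computes the effect of resonance.

**Lemma 4.** *Assume (7), and let $R$ be active. Then $|f_R|\le L^{o(1)}$. If $r=d/\tilde d\ge L^{-1/2}$, then $\Phi_R=2\epsilon Lf_R$ satisfies*
$$\Phi_R=1+\sum_{j,k\ge1}\frac4{j^4k(j+k)^2}\operatorname{Re}\frac{\mathrm i\kappa_j}{(1+\mathrm i\tau_{jk})^2}+o(1),\qquad\tau_{jk}=\frac{L(j-rk)}{\pi j(j+k)},\tag{17}$$
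*where $\kappa_j=3$ for $R=A$, and $\kappa_j=20(-\mathrm i)^j$ for $R=B$.*

*Proof.* By Lemma 3 and (15), we have $q\sim d^2/L$, and $|\omega|Y\lesssim|\Delta|$ on $\Omega$.

*Step 1: the uncoupled ring.* Let $\Gamma_0=-\frac q\pi\int_\Omega|\Delta|^{-2}\operatorname{Re}(s/\Delta)$. By (13), $\dot\Delta=\mathrm id(1+O(|\Delta|))$. Hence
$$|\Delta|^{-2}\operatorname{Re}\frac s\Delta=-\frac\omega{2d}\,\frac{\partial}{\partial\omega}|\Delta|^{-2}+O\big(|\omega||\Delta|^{-2}\big).$$
Integration by parts and (15) give $\Gamma_0=-(1+o(1))/(2\epsilon L)+O(\ell)$. Therefore $2\epsilon L(\alpha d/L+\Gamma_0)=1+o(1)$.

*Step 2: the coupling terms.* Define
$$X_1=\frac{c^2H}{|\Delta|^2}\operatorname{Re}\frac s\Delta,\qquad X_2=\frac q{|\Delta|^2}\Big(\operatorname{Re}\frac{s\Lambda}\Delta+2\operatorname{Re}\frac s\Delta\operatorname{Re}\Lambda\Big).$$
Up to constants, their absolute values are bounded by
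$$\hat X_1=\frac{c^2|\omega|H}{|\Delta|^3},\qquad\hat X_2=\frac{c_Ac_Bq|\omega|}{|\Delta|^4|\tilde\Delta|}.$$
By (15) and (16), $\int_\Omega(\hat X_1+\hat X_2)\lesssim c_A^2\epsilon_A^{-3}\ell=L^{o(1)}$. Expanding in $\Lambda$, we get
$$\Gamma-\Gamma_0=-\frac1\pi\int_\Omega(X_1+X_2)+o(1).$$
This proves $|f_R|\le L^{o(1)}$. The same bound shows that relative errors $O(L^{-1/2})$ in $s,\Delta,\tilde\Delta,\psi,H$ change the integral by $o(1)$.

*Step 3: localization.* Now let $r\ge L^{-1/2}$. The cell $I_0$ contributes $o(1)$. For $\hat X_2$ this follows from (15). For $\hat X_1$, the part where $|\Delta|>L^{-0.9}$ contributes at most $L^{-0.3+o(1)}$. On the rest of $I_0$ we have $|\omega|\tilde d\lesssim L^{-0.4}$. There $\int|\omega|H\lesssim\ell/L$, by (15) and Lemma 3 if the other ring is active, and by $H\le L^{-16}q$ if it is not.

On the other cells, (14) and (16) give
$$\hat X_1+\hat X_2\le\frac{L^{-3+o(1)}}{|\omega||\Delta|^3|\tilde\Delta|}.\tag{18}$$
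By (14), the part of $I_j$ where $|\Delta|$ or $|\tilde\Delta|$ exceeds $L^{-0.9}$ contributes at most $L^{-0.1+o(1)}/|j|$. These contributions sum to $o(1)$.

The integrands are even, so we consider $\omega>0$ and double the result. Define $\omega_j$ by $\varphi(\omega_j)=2\pi j$, and $\tilde\omega_k$ likewise, with $\tilde\omega_0=0$. By (14), what remains is covered by the windows
$$\mathcal W_{jk}=\{d|\omega-\omega_j|\le CL^{-0.9},\ \ \tilde d|\omega-\tilde\omega_k|\le CL^{-0.9}\},$$
where $1\le j\le CL^{0.05}$ and $0\le k\le CL^{0.05}$. Only $k=0$ is needed if the other ring is inactive. Since $r\ge L^{-1/2}$, each $j$ has at most one nonempty window.

Put $g=\Delta(\omega_j)$ and $\tilde g=\tilde\Delta(\tilde\omega_k)$; both are positive. On $\mathcal W_{jk}$, the following replacements have relative error $O(L^{-1/2})$, by (13):
$$\Delta\to g+\mathrm id(\omega-\omega_j),\qquad\tilde\Delta\to\tilde g+\mathrm i\tilde d(\omega-\tilde\omega_k),$$
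$$s\to\mathrm i\omega_j,\qquad H\to\tilde q/|\tilde\Delta|^2,\qquad\psi\to\psi_{jk}=u_{bL}(\omega_j)\,\tilde u_{\tilde bL}(\tilde\omega_k).$$
If a window with $k=0$ is nonempty, we enlarge it by dropping its second inequality. With the same accuracy, we then replace $\tilde\Delta$ by the constant $\tilde\epsilon+\mathrm i\tilde d\omega_j$.

The new integrands satisfy (18) on the whole real line, with $\omega_j$ in place of $|\omega|$. So we may extend their integrals to the real line at a total cost of $o(1)$.

*Step 4: evaluation.* Put $\Delta_t=\Delta+\mathrm it\omega_j$. After the replacements,
$$-\frac{X_1+X_2}\pi=\frac1{2\pi}\,\frac\partial{\partial t}\bigg|_{t=0}\left[\frac{c^2\tilde q}{|\Delta_t|^2|\tilde\Delta|^2}+2q\operatorname{Re}\frac{c_Ac_B\psi_{jk}}{|\Delta_t|^2\Delta_t\tilde\Delta}\right].$$
If $k=0$, changing $t$ only translates the bracket in $\omega$, so the contribution is zero.

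If $k\ge1$, put $Z_t=g+r\tilde g+\mathrm id(\omega_j-\tilde\omega_k)-\mathrm it\omega_j$. The residue theorem gives
$$\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|\Delta_t|^2|\tilde\Delta|^2}=\frac r{2dg\tilde g}\operatorname{Re}\frac1{Z_t},\qquad\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|\Delta_t|^2\Delta_t\tilde\Delta}=\frac r{4dg^2Z_t}.$$
The window and its mirror image therefore contribute to $\Gamma$ the amount
$$\frac{r\omega_j}d\operatorname{Re}\left[\frac{\mathrm i}{Z_0^2}\left(\frac{c^2\tilde q}{g\tilde g}+\frac{c_Ac_Bq\psi_{jk}}{g^2}\right)\right].$$

Uniformly over these windows, $\omega_jd=2\pi j(1+O(j^2/L^2))$ and $g\sim2\pi^2j^2/L$, and similarly for the other ring. Also $r\sim j/k$ and $\operatorname{Re}Z_0\sim2\pi^2j(j+k)/L$. With $\tau=\operatorname{Im}Z_0/\operatorname{Re}Z_0$, the contribution to $\Phi_R$ is thus
$$\frac4{j^4k(j+k)^2}\left(\frac{\epsilon L^4}{16\pi^7}\operatorname{Re}\frac{\mathrm i(c^2+c_Ac_B\psi_{jk})}{(1+\mathrm i\tau)^2}+o(1)\right).$$

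The weights are summable and the bracket is bounded, so it suffices to compare with (17) for fixed $j,k$. If the window is empty, then $|\tau_{jk}|\to\infty$, and the term in (17) tends to zero. Otherwise $\tau=(1+o(1))\tau_{jk}+o(1)$. For $R=B$, Lemma 3 gives $\psi_{jk}\to(-\mathrm i)^j$, because $\psi$ runs over a quarter of $B$ and all of $A$. Now (5) and $c_B/c_A\to0$ yield (17). ∎

**Proof of Proposition 1.** Suppose that there are counterexamples with $L\to\infty$. Passing to a subsequence, assume that
$$d_A/d_B\to r_*\in[0,\infty],\qquad\frac L{2\pi}\Big(\frac{d_A}{d_B}-1\Big)\to\delta\in[-\infty,\infty].$$
A ring with $d_R<L^{-1/2}D$ contributes $o(D)$ to $S$. This follows from Lemma 1(i) if it is inactive, and from Lemmas 3 and 4 if it is active. Any other ring contributes $d_R(f_R+O(\ell))$, where
$$f_A=\tfrac12\ell^3\Phi_A,\qquad f_B=\tfrac12\ell^2\Phi_B.$$
The $\Phi_R$ of these rings are bounded, so we may assume that they converge. In (17), only pairs for which $\tau_{jk}$ stays bounded affect the limit.

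If $r_*=0$, there are no such pairs, so $S/D\to+\infty$. If $r_*>0$, then $d_A/D$ is bounded away from zero and
$$S=\tfrac12\ell^3d_A(\Phi_A+o(1)).$$

Suppose that $r_*>0$ and $\delta$ is infinite. The relevant pairs for $A$, if any, are multiples of a single pair other than $(1,1)$. That pair has weight at most $2/9$. Since $\sum_{m\ge2}m^{-7}<0.01$, we get
$$\lim\Phi_A\ge1-3\cdot\tfrac29\cdot1.01>0,$$
and again $S/D\to+\infty$. As the extra hypothesis of the proposition forces $\delta=1$, counterexamples must have finite $\delta$.

For finite $\delta$, only the pairs $j=k$ matter, with $\tau_{jj}\to-\delta/j$ for $A$ and $\tau_{jj}\to\delta/j$ for $B$. Therefore
$$\left|\lim\Phi_A-1+\frac{6\delta}{(1+\delta^2)^2}\right|\le0.03,\qquad\left|\lim\Phi_B-1-\frac{20(1-\delta^2)}{(1+\delta^2)^2}\right|\le0.2.\tag{19}$$
If $\delta=1$, then $\lim\Phi_A\le-0.47$ and $S/D\to-\infty$. This proves the second claim.

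For the first claim, suppose that $|S|\le2D$. Then $\lim\Phi_A=0$ and
$$f_A=-(1+o(1))f_B+O(\ell).$$
The function $6\delta/(1+\delta^2)^2$ is odd, and unimodal on $(0,\infty)$. It exceeds $1.14$ at $1/4$ and at $5/4$, and is below $0.86$ at $3/2$. So (19) leaves two cases.

- If $0<\delta<1/4$, then $\lim\Phi_B\ge1/2$. Hence $f_i\to+\infty$ uniformly on $B$, and $f_i\to-\infty$ uniformly on $A$.
- If $5/4<\delta<3/2$, then $(1-\delta^2)/(1+\delta^2)^2<-0.085$, so $\lim\Phi_B\le-1/2$. The two signs are reversed.

On the other hand,
$$\frac{\sum_{i\in B}p_iy_i}{\sum_{i\in A}p_iy_i}=1+\frac{2\pi(1-\delta)+o(1)}L.$$
In both cases, the ring with positive $f_i$ has the larger average of $p_iy_i$, by a factor exceeding $1+L^{-2}$. Some pair of agents then violates (7). ∎

### 4.3 The structure of stationary profiles

**Proof of Theorem 1.** Fix $L$ for which Lemma 1 and Proposition 1 hold. From now on, constants may depend on $L$.

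Suppose that the claim fails for $c_0=1/k$, for every large $k$. For each $k$ there are then admissible variances, discount factors tending to $1$, and stationary profiles in which some ring agent has cost below $1/k$. Let $T=\max_{i\ne0}y_i\in[1,\infty]$.

*Step 1: choice of a sequence.* Fix $k$. If $T$ is bounded along a subsequence, then by Remark 2 a further subsequence converges to a point of $\mathcal Z^*$. There $y_i$ is proportional to $1/(p_i\sigma_i^2)$, so $d_A/d_B=\eta+O(c_A+1/k)$ with an absolute constant. Otherwise $T\to\infty$, and then $\bar w\to\infty$ along the profiles without stubborn agents.

For each large $k$ we can therefore select one $\beta\ge1-1/k$ and one profile satisfying one of the following:

- **(I)** $|d_A/d_B-\eta|\le L^{-5/4}$ and $D\ge L^{100}y_a$.
- **(II)** $T\ge k$ and, if nobody is stubborn, $\bar w>\max_ip_i\sigma_i^2$.

Let $k\to\infty$ along a subsequence on which the case and the low-cost ring agent $i_0$ are fixed.

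*Step 2: the hypotheses of Lemma 1(ii) hold.* Put
$$\rho=\frac{1-\beta}\beta,\qquad m_j=(1-\beta)\sum_t\beta^t(Q^t)_{i_0j},\qquad\chi_j=\frac{m_j}{y_j}.$$
Jensen's inequality gives $\sigma_j^2m_j^2\le V_{i_0}^\beta$. Thus $m_j\to0$ for $j\ne0$, and $m_0\to1$. Moreover,
$$\rho m_j+\chi_j=\rho(\mathbf e_{i_0})_j+\sum_l\chi_lP_{lj}.\tag{20}$$

Induction along paths from $i_0$ inside $A\cup B$ gives $\chi_j\gtrsim\rho$ for every ring agent. Hence $\rho y_j\lesssim m_j\to0$. The left side of (20) is then $(1+o(1))\chi_j$. Induction along paths from $0$ now gives $\chi_j\gtrsim\chi_0$, so $y_j/y_0\to0$.

For the assistant, (20) reads $m_a(\rho+1/y_a)=P_{0a}m_0/y_0$. Hence $y_0(\rho+1/y_a)\to\infty$, and it suffices to prove that $\rho y_a\to0$.

If this fails, then along a subsequence $\rho y_a$ is bounded away from zero and $\rho y_0\to\infty$. Replacing $z_0$ by $1$ changes $Q^t$ by $O(t/y_0)$. It changes $\partial Q^t/\partial z_a$, which is $O(t)$, by $O(t^2/y_0)$. When $z_0=1$, the assistant's variance is $\sigma_a^2z_a^{2t}+\sigma_0^2(1-z_a^t)^2$. Consequently
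$$\rho\,\frac{\partial V_a^\beta}{\partial z_a}=\frac{2\sigma_a^2z_a(1-\beta)^2}{(1-\beta z_a^2)^2}+O\Big(\sigma_0^2+\frac1{\rho y_0}\Big).$$
The first term stays bounded away from zero and the error tends to zero. Since $z_a>0$, this contradicts stationarity. Thus $(1-\beta)T\to0$ and $T/y_0\to0$.

*Step 3: the contradiction.* By (2), (4) and Lemma 1(ii), for $i\ne0$,
$$\frac{\partial_iV_i^\beta}{(1-\beta)p_i}=\frac{2(w_i-\bar w)}{(1-\beta)\gamma^2}+\frac{f_i}{p_i}+o(1),\tag{21}$$
where the first term on the right is absent if the expert is stubborn. The left side is nonnegative, and it vanishes when $y_i>1$. Hence (7) holds for all $i,j\ne0$, even with $o(1)$ in place of the additive $1$.

Multiply (21) by $p_iy_i$ and sum over $i\ne0$. If the expert is not stubborn, add her condition $y_0\partial_0V_0^\beta/(1-\beta)=0$. The derivatives of $\upsilon$ cancel by (2), which leaves
$$S+y_af_a+o(T)=\frac1{1-\beta}\sum_{i:\,y_i=1}\partial_iV_i^\beta\ \ge0.\tag{22}$$

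In case (I) we have $T\le D$, so (22) gives $S\ge-D$. This contradicts Proposition 1.

In case (II), the first term on the right of (21) is negative or absent when $y_i=1$. By Lemma 1(i), the right side of (22) is $O(1)$. Therefore
$$S+y_af_a=o(T).$$
Suppose that $y_a\ge D$ along a subsequence. Then $y_a=T\to\infty$ and $f_a\to1/2$. The sharpened form of (7), with $i=a$, gives $f_j>0$ for all ring agents. So $S+y_af_a\ge T/3$, which is impossible.

Hence eventually $y_a<D$. Then $D\ge T\to\infty$ and $|S|\le D$, again contradicting Proposition 1. ∎

**Proof of Theorem 2.** Choose $\bar z\in\mathcal Z^*$ with all entries above $1/2$. At $\bar z$, the matrix $Q$ is reversible with respect to $(\sigma_j^{-2})_j$, and its spectrum lies in $(0,1]$. By the spectral theorem, $\lambda_t=(Q^t)_{ii}$ is strictly decreasing in $t$. Reversibility also gives $\sum_j(Q^t)_{ij}(Q^m)_{ij}\sigma_j^2=\sigma_i^2\lambda_{t+m}$. By (6), for $t\ge1$,
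$$y_i\partial_i\,\mathbb E(x_i(t)-\theta)^2=2\sigma_i^2\sum_{m=0}^{t-1}\lambda_{t-1-m}(\lambda_{t+m}-\lambda_{t+m+1})>0.$$
As $\partial_i\upsilon(\bar z)=0$, we obtain $\partial_iU_i^1(\bar z)>0$ for every $i$.

Let $z^\beta$ be stationary for the game restricted to the box $0\le z\le\bar z$. By (4), every limit point $z$ as $\beta\to1$ is stationary for $\upsilon$ on this box. If $w(z)$ were not constant, an agent $i$ with minimal $w_i$ would have $\partial_i\upsilon<0$, and hence $z_i=\bar z_i$. But then
$$w_i(z)=w_i(\bar z)=w_j(\bar z)\ge w_j(z)\qquad\forall j,$$
a contradiction. So $z\in\mathcal Z^*$.

Suppose that $z_i^\beta=\bar z_i$ for some $i$ along a sequence $\beta\to1$. Then $z^\beta\to\bar z$, so all its entries are eventually positive, and $\partial_jV_j^\beta\le0$ for every $j$. This contradicts
$$\sum_jy_j\partial_jV_j^\beta=(1-\beta)\sum_jy_j\partial_jU_j^\beta>0.$$
Thus, for $\beta$ near $1$, we have $z^\beta<\bar z$, and $z^\beta$ is stationary in the full game.

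At any limit point $z$, the function $\upsilon(\cdot,z_{-i})$ has the unique minimizer $z_i$ on $[0,1]$, with positive second derivative there. By the $C^2$ convergence in Remark 2, all minimizers of $V_i^\beta(\cdot,z_{-i}^\beta)$ eventually lie in a neighborhood of $z_i$ on which this function is strictly convex. The stationary point $z_i^\beta$ is therefore its unique minimizer, so $z^\beta$ is a strict Nash equilibrium.

Finally, $\partial_iV_i^\beta\ge0$ and (2) give $w_i\ge\bar w-O(1-\beta)$ for every $i$. The weights $\mu_i$ are bounded away from zero on the box, so $w_i=\bar w+O(1-\beta)$. The cost estimate follows from (4). ∎

## 5. Future works

The network of Theorem 1 is large and finely tuned, and the proof gives no explicit value of $c_0$. It would be useful to find a small example, and to determine the worst loss when all variances are equal.

We have not decided whether this network has a pure Nash equilibrium for $\beta$ near one. The theorem shows that every stationary profile, and hence any such equilibrium, is inefficient. Whether mixed or correlated strategies restore efficiency is also left open.
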